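\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator*{\essinf}{ess-inf}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\En}{\mathscr{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\m}{\mathfrak{m}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The Error Estimate for Discrete CBO in Hilbert Spaces]
{A Short Proof of the Error Estimate for Time-Discrete Consensus-Based Optimization in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


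\begin{abstract}
Herty, Huang, and Kouhkouh proved that time-discrete Consensus-Based Optimization (CBO) with common noise in a Hilbert space converges to a random consensus state, and they bounded the essential infimum of the energy of that state. We give a short, self-contained proof of their theorem. The expected distance travelled by a particle is at most a constant times the initial diameter of the swarm. For independent initial positions, it follows that the support of the consensus state contains the support of the initial law, and the error estimate is a direct consequence. The energy is never estimated along the dynamics. The objective therefore only has to be continuous and bounded below, the smallness condition on the initial variance is not needed, and the bound improves. In an appendix we remove independence as well, by showing that the consensus state has full support in the active subspace unless the swarm starts in consensus.
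\end{abstract}

\subjclass[2020]{65C35, 90C26, 90C56}
\keywords{Consensus-Based Optimization, time-discrete particle systems, common noise, support of a law, Hilbert spaces}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO) is a derivative-free particle method introduced by Pinnau, Totzeck, Tse, and Martin \cite{PTTM}. Each particle drifts toward a Gibbs-weighted average of the swarm and receives a random perturbation proportional to its distance from that average. The mean-field convergence theory was begun in \cite{CCTT}, where the quality of the limit is controlled by following the exponentiated energy in time and applying the Laplace principle. A different mean-field approach is developed in \cite{FKR}.

\medskip
\paragraph{\textbf{Time-discrete CBO}}
Ha, Jin, and Kim carried the exponentiated-energy method over to finitely many particles with common noise, in continuous time \cite{HJK20} and in discrete time \cite{HJK21}. For i.i.d.\ initial positions and a smooth objective, they bound the essential infimum of the energy of the limit. Their hypotheses include a smallness condition on the initial swarm, which fails at large inverse temperature for any fixed nondegenerate initial law \cite[Remark 3.1]{HJK21}. A variant of their analysis that avoids the Laplace principle appears in \cite[Appendix A]{HJK21}. Wei, Wu, and Bian \cite[Theorem 5.1]{WWB} treat a related scheme with a Lipschitz objective, again through the exponentiated energy and under a smallness condition.

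\medskip
\paragraph{\textbf{CBO in Hilbert spaces}}
Huang and Kouhkouh \cite{HK} formulated CBO in a separable Hilbert space $H$. Herty, Huang, and Kouhkouh \cite{HHK} then studied the time-discrete system of $N$ particles $X_n^i$ in a finite-dimensional subspace $V\subset H$, started from independent copies of a random variable $X_{in}$. The scheme, recalled in Section \ref{sec:system}, has a drift parameter $\gamma$, a noise variance $\zeta^2$, and an inverse temperature $\alpha$. They show that if $\rho:=(1-\gamma)^2+\zeta^2<1$, then all particles converge almost surely to one random state $X_\infty$.

Their main result \cite[Theorem 4.3]{HHK} is the following. Let $\En\in C^1(H)$ be $C_\En$-semiconvex and $L_\En$-semiconcave, with a minimum $\En_{\min}\ge0$ on $V$, and put $D_{\mathrm{pair}}:=\max_{i,j}\E\|X_0^i-X_0^j\|^2$. If $\rho<1$, $0<\varepsilon<1$, and
\begin{equation}\label{eq:small}
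(1-\varepsilon)\,\E\big[e^{-\alpha\En(X_{in})}\big]\ \ge\
\frac{\big(2\gamma C_\En+L_\En(\gamma^2+\zeta^2)\big)\,\alpha e^{-\alpha\En_{\min}}}{2(1-\rho)}\,ND_{\mathrm{pair}},
\end{equation}
then
\begin{equation}\label{eq:HHK}
0\le \essinf\En(X_\infty)-\En_{\min}\le
-\frac{\log\varepsilon}{\alpha}-\frac1\alpha\log\E\big[e^{-\alpha(\En(X_{in})-\En_{\min})}\big].
\end{equation}
Their proof constructs $X_\infty$ with the convergence theorem for Hilbert-valued martingales. It then expands the exponentiated energy over one step using semiconcavity, cancels the first-order term using the form of the Gibbs weights, bounds the remainder using semiconvexity, and absorbs the sum of the losses through \eqref{eq:small}.

\medskip
\paragraph{\textbf{The present work}}
We deduce \eqref{eq:HHK} from the inclusion
\begin{equation}\label{eq:incl}
\supp X_{in}\subset\supp X_\infty .
\end{equation}
The reason for \eqref{eq:incl} is that, with positive probability, all particles start close to a given point of $\supp X_{in}$, and a swarm of small diameter is unlikely to travel far. For continuous $\En$, the inclusion gives $\essinf\En(X_\infty)\le\essinf\En(X_{in})$, which is stronger than \eqref{eq:HHK}.

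To our knowledge, this route to the estimate is new. Several of its ingredients are not. The pairwise contraction in Section \ref{sec:consensus} is that of \cite{HHK}, following \cite{HJK21}, and we reprove it. Controlling a particle by summing the lengths of its steps appears in \cite{KHJK} and \cite[Theorem 4.6]{WWB}. Closest in spirit is the result of Byeon, Ha, and Won \cite[Theorem 1.1(3)]{BHW} for continuous objectives. In their scheme the weighted average is replaced by the best particle, so the best energy never increases and one well-placed initial particle suffices. The scheme of \cite{HHK} has no such monotonicity.

\subsection{Main Contributions}
\begin{enumerate}
\item \textbf{A proof without energy estimates.} One geometric series gives both the existence of $X_\infty$ and a bound on its distance from the initial swarm (Theorem \ref{thm:consensus}). The error estimate then follows in a few lines (Theorem \ref{thm:main}). No martingale convergence theorem, expansion of the energy, or identity for Gibbs weights is used.

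\item \textbf{A stronger bound under fewer hypotheses.} We obtain \eqref{eq:HHK} without differentiability, semiconvexity, semiconcavity, moment assumptions, or condition \eqref{eq:small}, and without the term $-\alpha^{-1}\log\varepsilon$. For well-prepared initial data the error is exactly zero at every $\alpha$ (Corollary \ref{cor:min}).
\end{enumerate}

\subsection{Organization of the paper}
\textbf{Section \ref{sec:system}} fixes the scheme and the notation. \textbf{Sections \ref{sec:consensus}} and \textbf{\ref{sec:error}} contain the whole proof, and \textbf{Section \ref{sec:conclusion}} discusses what the estimate measures. \textbf{Appendix \ref{app:support}}, which the proof does not use, extends the result to dependent initial positions.

\section{The Discrete Particle Scheme}\label{sec:system}

Let $\phi_1,\dots,\phi_M$ be an orthonormal basis of the active subspace $V\subset H$, and write $\|\cdot\|$ for the norm of $H$. Let $\beta_k>0$ be the eigenvalues of a trace-class covariance operator $Q$. Fix $\lambda,\sigma,h,\alpha>0$ and a continuous objective $\En:V\to\mathbb R$, and set
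\[
\gamma:=\lambda h,\qquad \zeta^2:=\sigma^2h\sum_{k=1}^M\beta_k,\qquad \rho:=(1-\gamma)^2+\zeta^2 .
\]
For a configuration $\bx=(x^1,\dots,x^N)\in V^N$, the weights, the consensus point, and the diameter are
\[
\omega^j(\bx):=\frac{e^{-\alpha\En(x^j)}}{\sum_{\ell}e^{-\alpha\En(x^\ell)}},\qquad
\m(\bx):=\sum_{j}\omega^j(\bx)\,x^j,\qquad
d(\bx):=\max_{i,j}\|x^i-x^j\| .
\]

\begin{definition}[CBO Scheme of \cite{HHK}]
Let $\bX_0$ be a random element of $V^N$. Let $\zeta_{n,k}$ be independent standard normal variables, independent of $\bX_0$, and put $Z_n:=\sigma\sqrt h\sum_{k=1}^M\sqrt{\beta_k}\,\zeta_{n,k}\phi_k$. The swarm $\bX_n=(X_n^1,\dots,X_n^N)$ evolves by
\begin{equation}\label{eq:scheme}
X_{n+1}^i=X_n^i-\gamma\big(X_n^i-\m(\bX_n)\big)+r_n^iZ_n,
\qquad r_n^i:=\|X_n^i-\m(\bX_n)\| .
\end{equation}
We denote by $\F_n$ the $\sigma$-algebra generated by $\bX_0,Z_0,\dots,Z_{n-1}$.
\end{definition}

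\begin{remark}[Second Moments]
The vector $Z_n$ is centered and independent of $\F_n$, and $\E\|Z_n\|^2=\zeta^2$. Hence, for $\F_n$-measurable $u\in V$ and $s\in\mathbb R$,
\begin{equation}\label{eq:noise}
\E\big[\|u+sZ_n\|^2\mid\F_n\big]=\|u\|^2+\zeta^2s^2 .
\end{equation}
We only take conditional expectations of nonnegative variables, so no integrability of $\bX_0$ is required.
\end{remark}

For a random vector $Y$ in a finite-dimensional space, $\supp Y$ is the set of points all of whose neighborhoods contain $Y$ with positive probability. Equivalently, it is the smallest closed set that contains $Y$ almost surely.

\section{Emergence of a Consensus State}\label{sec:consensus}

In this section the law of $\bX_0$ is arbitrary. We condition on $\F_0$ in order to record how far the limit can be from the starting configuration.

\begin{theorem}[Consensus]\label{thm:consensus}
Suppose $\rho<1$. There is a random $X_\infty\in V$ such that, for every $i$, almost surely $X_n^i\to X_\infty$ and
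\begin{equation}\label{eq:travel}
\E\big[\|X_\infty-X_0^i\|\mid\F_0\big]\le K\,d(\bX_0),
\qquad K:=\frac{\sqrt{N(\gamma^2+\zeta^2)}}{1-\sqrt\rho}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1.} \textit{(The swarm contracts.)}\\
By \eqref{eq:scheme},
\[
X_{n+1}^i-X_{n+1}^j=(1-\gamma)(X_n^i-X_n^j)+(r_n^i-r_n^j)Z_n,
\]
and $|r_n^i-r_n^j|\le\|X_n^i-X_n^j\|$ by the triangle inequality. So \eqref{eq:noise} and induction give
\begin{equation}\label{eq:pair}
\E\big[\|X_n^i-X_n^j\|^2\mid\F_0\big]\le\rho^n\|X_0^i-X_0^j\|^2 .
\end{equation}
Since $\m(\bX_n)$ is a convex combination of the particles, $r_n^i\le\max_j\|X_n^i-X_n^j\|$. Therefore
\begin{equation}\label{eq:var}
\E\big[(r_n^i)^2\mid\F_0\big]\le\rho^n\sum_j\|X_0^i-X_0^j\|^2\le N\rho^n\,d(\bX_0)^2 .
\end{equation}

\textbf{Step 2.} \textit{(Each path has finite length.)}\\
By \eqref{eq:noise}, $\E[\|X_{n+1}^i-X_n^i\|^2\mid\F_n]=(\gamma^2+\zeta^2)(r_n^i)^2$. With \eqref{eq:var} and the Cauchy--Schwarz inequality, this yields
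\[
\E\Big[\sum_{n\ge0}\|X_{n+1}^i-X_n^i\|\ \Big|\ \F_0\Big]
\le\sum_{n\ge0}\sqrt{N(\gamma^2+\zeta^2)\rho^n}\;d(\bX_0)=K\,d(\bX_0).
\]
Thus each path almost surely has finite length, so it converges, and its limit satisfies \eqref{eq:travel}. The $N$ limits coincide by \eqref{eq:pair} and Fatou's lemma.
\end{proof}

\begin{corollary}[Distance to the Support]\label{cor:dist}
If $\rho<1$, then almost surely
\begin{equation}\label{eq:dist}
\dist(X_0^1,\supp X_\infty)\le K\,d(\bX_0).
\end{equation}
\end{corollary}

\begin{proof}
The left side is $\F_0$-measurable and almost surely at most $\|X_\infty-X_0^1\|$. Condition on $\F_0$ and use \eqref{eq:travel}.
\end{proof}

\begin{remark}
Taking expectations in \eqref{eq:pair} and in the first inequality of \eqref{eq:var} recovers the decay estimates \cite[Theorem 3.1, Corollary 3.3]{HHK} with the same constants. If $(1-\gamma)^2+\sigma^2h\operatorname{Trace}(Q)<1$, then $\rho<1$ for every $M$, and $K$ is bounded uniformly in $M$.
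\end{remark}

\section{Error Estimate for the Consensus State}\label{sec:error}

We keep only the following part of \cite[Assumption 4.1]{HHK}.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item The objective $\En$ is continuous on $V$, and $\En_{\min}:=\inf_V\En>-\infty$.
\item The positions $X_0^1,\dots,X_0^N$ are independent copies of a random variable $X_{in}\in V$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Error Estimate]\label{thm:main}
Let Assumption \ref{ass} hold and let $\rho<1$. Then, for every $\alpha>0$, we have $\supp X_{in}\subset\supp X_\infty$ and
\begin{equation}\label{eq:main}
\begin{aligned}
0\le\essinf\En(X_\infty)-\En_{\min}
&\le\essinf\En(X_{in})-\En_{\min}\\
&\le-\frac1\alpha\log\E\big[e^{-\alpha(\En(X_{in})-\En_{\min})}\big].
\end{aligned}
\end{equation}
In particular, \eqref{eq:HHK} holds for every $\varepsilon\in(0,1)$, whether or not \eqref{eq:small} is satisfied.
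\end{theorem}

\begin{proof}
\textbf{Step 1.} \textit{(Inclusion of the supports.)}\\
Let $x\in\supp X_{in}$ and $\delta>0$. By independence, all $N$ particles start within distance $\delta$ of $x$ with probability $\Pro(\|X_{in}-x\|\le\delta)^N>0$. On this event $d(\bX_0)\le2\delta$, so \eqref{eq:dist} gives
\[
\dist(x,\supp X_\infty)\le(1+2K)\,\delta .
\]
This inequality is deterministic, and $\delta$ is arbitrary. Hence $x\in\supp X_\infty$.

\textbf{Step 2.} \textit{(Comparison of the energies.)}\\
Put $a:=\essinf\En(X_\infty)$. Since $X_\infty\in V$, we have $a\ge\En_{\min}$. The closed set $\{\En\ge a\}$ contains $X_\infty$ almost surely. It therefore contains $\supp X_\infty$, and so it contains $\supp X_{in}$. Hence $a\le a_{in}:=\essinf\En(X_{in})$. The last inequality in \eqref{eq:main} is a rewriting of $\E[e^{-\alpha\En(X_{in})}]\le e^{-\alpha a_{in}}$. Finally, \eqref{eq:HHK} follows because $-\log\varepsilon>0$.
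\end{proof}

\begin{corollary}[The Global Minimum]\label{cor:min}
In the setting of Theorem \ref{thm:main}, suppose that $X_{in}$ is well-prepared, that is, $p_\delta:=\Pro(\En(X_{in})\le\En_{\min}+\delta)>0$ for all $\delta>0$. Then
\[
\essinf\En(X_\infty)=\En_{\min}\qquad\text{for every }\alpha>0 .
\]
\end{corollary}

\begin{proof}
The hypothesis says that $\essinf\En(X_{in})=\En_{\min}$. Apply \eqref{eq:main}.
\end{proof}

\begin{remark}
Corollary \ref{cor:min} sharpens \cite[Corollary 4.6]{HHK}, where the error is shown to be less than a given $\eta>0$ when $\alpha$ is large and \eqref{eq:small} holds at that $\alpha$. That statement also records that the right side of \eqref{eq:HHK} is less than $\eta$ for large $\alpha$. We do not need this fact, but it is immediate: the expectation in \eqref{eq:HHK} is at least $p_{\eta/2}\,e^{-\alpha\eta/2}$, so the right side is at most $\eta/2-\alpha^{-1}\log(\varepsilon p_{\eta/2})$.
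\end{remark}

\begin{remark}[Independence]
In \cite{HHK}, the variable $X_{in}$ is introduced through the i.i.d.\ initialization in part (2) of Assumption 4.1. Theorem 4.3 there names only part (1) of that assumption, and its proof uses only that each $X_0^i$ has the law of $X_{in}$. Theorem \ref{thm:main} holds in that generality too; see Corollary \ref{cor:dep}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The error estimate of \cite{HHK} follows from the contraction of the swarm and the continuity of the objective. Sections \ref{sec:consensus} and \ref{sec:error} use only that the weights are measurable, nonnegative, and sum to one. The same bound therefore holds for uniform weights, which ignore the objective. An estimate on the essential infimum shows that good outcomes are possible, but it does not measure how strongly the Gibbs weights favor them.

For that purpose one needs lower bounds on probabilities. Markov's inequality and \eqref{eq:travel} give
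\[
\Pro\big(\|X_\infty-x\|\le(1+4K)\delta\big)\ge\tfrac12\,\Pro\big(\|X_{in}-x\|\le\delta\big)^N,
\qquad x\in V,\ \delta>0,
\]
which deteriorates as $N$ grows. Here the energy method keeps its interest. Under \eqref{eq:small}, the proof in \cite{HHK} passes through the inequality $\E[e^{-\alpha\En(X_\infty)}]\ge\varepsilon\,\E[e^{-\alpha\En(X_{in})}]$. This inequality is not part of the statement of their theorem, and our argument does not yield it.

\appendix

\section{Full support from controllability}\label{app:support}

We now allow any law for $\bX_0$ and determine $\supp X_\infty$ exactly. We treat the noise as a control, a classical device that goes back to Stroock and Varadhan \cite{SV}; see \cite[Chapter 7]{MT} for discrete time. For the mean-field CBO equation, full support at finite positive times was proved by Fornasier and Sun \cite{FS} and by Sun \cite{Sun}. The statement below concerns the limit of the finite system and uses none of these results.

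\begin{theorem}[Full Support]\label{thm:full}
Let $\En$ be continuous and $\rho<1$. If $\Pro(d(\bX_0)>0)>0$, then $\supp X_\infty=V$, and hence $\essinf\En(X_\infty)=\inf_V\En$.
\end{theorem}

\begin{proof}
Write \eqref{eq:scheme} as $\bX_{n+1}=T(\bX_n,Z_n)$, where $T$ is continuous, and put
\[
S:=\supp X_\infty,\qquad \Sigma:=\bigcup_{n\ge0}\supp\bX_n,\qquad \Sigma^+:=\{\bx\in\Sigma: d(\bx)>0\}.
\]
Since $\supp(\bX_n,Z_n)=\supp\bX_n\times V$, we have $T(\Sigma\times V)\subset\Sigma$. Corollary \ref{cor:dist}, applied to the scheme restarted at time $n$, gives $\dist(X_n^1,S)\le Kd(\bX_n)$ almost surely. This closed condition then holds throughout $\supp\bX_n$. Writing $\bar x:=\frac1N\sum_ix^i$, we obtain
\begin{equation}\label{eq:distS}
\dist(\bar x,S)\le(K+1)\,d(\bx)\qquad\text{for all }\bx\in\Sigma .
\end{equation}
It thus suffices to move a swarm of small diameter to an arbitrary point.

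\textbf{Step 1.} \textit{(Prescribing the next mean.)}\\
Let $\bx\in\Sigma^+$ and $r^i:=\|x^i-\m(\bx)\|$, so that $\bar r:=\frac1N\sum_ir^i>0$. For $b\in V$, set
\[
\bx[b]:=T(\bx,z)\in\Sigma,\qquad z:=\frac{b-\bar x+\gamma(\bar x-\m(\bx))}{\bar r}.
\]
The configuration $\bx[b]$ has mean $b$ and pairwise differences $(1-\gamma)(x^i-x^j)+(r^i-r^j)z$. As $|r^i-r^j|\le N\bar r$,
\begin{equation}\label{eq:steer}
d(\bx[b])\le|1-\gamma|\,d(\bx)+N\gamma\|\bar x-\m(\bx)\|+N\|b-\bar x\| .
\end{equation}
If all the differences vanish for two values of $z$, then the $r^i$ are equal and the differences vanish for every $z$. In that case \eqref{eq:distS} already gives $S=V$. So we may assume that, for each $\bx\in\Sigma^+$, we have $\bx[b]\in\Sigma^+$ for all $b$ with at most one exception.

Since $Z_n$ has no atoms and is independent of $\F_n$, it follows that almost surely on $\{d(\bX_0)>0\}$ the swarm stays in $\Sigma^+$ forever. By Theorem \ref{thm:consensus}, $\Sigma^+$ therefore contains a sequence converging to some configuration $(c,\dots,c)$.

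\textbf{Step 2.} \textit{(Moving in small steps.)}\\
Fix $y\in V$ and an open ball $B$ containing $c$ and $y$. Put $\theta:=(1-|1-\gamma|)/2>0$. The objective is uniformly continuous on bounded subsets of $V$, so $\omega^j(\bx)\to1/N$ as $d(\bx)\to0$, uniformly for $\bar x\in B$. Moreover,
\[
\m(\bx)-\bar x=\sum_j\big(\omega^j(\bx)-\tfrac1N\big)(x^j-\bar x).
\]
Hence, for every sufficiently small $\delta>0$, we have $N\gamma\|\bar x-\m(\bx)\|\le\theta\delta$ whenever $\bar x\in B$ and $d(\bx)\le\delta$. For such $\bx\in\Sigma^+$, \eqref{eq:steer} shows that
\[
d(\bx[b])\le\delta\qquad\text{whenever }\|b-\bar x\|\le\tau:=\theta\delta/N .
\]

By Step 1, there is $\bx\in\Sigma^+$ with $\bar x\in B$ and $d(\bx)\le\delta$. As long as $\|y-\bar x\|>\tau$, replace $\bx$ by $\bx[b]$, where $b$ is a nonexceptional point of the segment $[\bar x,y]\subset B$ with $\tau/2\le\|b-\bar x\|\le\tau$. After finitely many steps $\|y-\bar x\|\le\tau$. Then $\bx[y]\in\Sigma$ has mean $y$ and diameter at most $\delta$, so $\dist(y,S)\le(K+1)\delta$ by \eqref{eq:distS}. Letting $\delta\to0$ gives $y\in S$.

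Thus $S=V$. In particular, every nonempty open set $\{\En<t\}$ contains $X_\infty$ with positive probability, which proves the last assertion.
\end{proof}

\begin{corollary}[Dependent Initial Positions]\label{cor:dep}
Theorem \ref{thm:main} and Corollary \ref{cor:min} remain true if the $X_0^i$ have the law of $X_{in}$ but are not assumed independent.
\end{corollary}

\begin{proof}
If $d(\bX_0)=0$ almost surely, the swarm never moves and $X_\infty=X_0^1$. Otherwise $\supp X_\infty=V$ by Theorem \ref{thm:full}. In both cases \eqref{eq:incl} holds, and Step 2 of the proof of Theorem \ref{thm:main} applies unchanged.
\end{proof}

\end{document}
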